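# Bayesian Optimal Control Without Episodes: The Price of Laziness and Optimal Regret Without Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns average-cost control of a system whose parameter is drawn from a known prior. Abbasi-Yadkori and Szepesvári (2014) claimed that Lazy PSRL has $\widetilde O(\sqrt T)$ regret on smoothly parameterized systems. A gap was later found in the proof, and the claim became a conjecture. We show that it is false. We then give an algorithm that attains the claimed rate under the same assumptions with $O(\log T)$ expected policy changes, and we determine how many posterior samples this requires.

For finite MDPs with $n$ states, $d$ actions and value span at most $H$, a second algorithm has regret $\widetilde O(\sqrt{HndT})$ for every prior and every horizon. The best earlier bound reaches this rate only when $T\gtrsim Hn^3d$. When $H$ is unknown, we reduce the additive term from $H^2n^3d$ to $H^2nd$, which matches a known lower bound.

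## 1 Introduction

In Bayesian optimal control, an unknown system is drawn from a known distribution and a controller is judged by its expected cost. The exact solution is rarely computable, so one looks for simpler controllers with small regret. We consider the continuing version of this problem, in which the system is never reset.

Posterior sampling (Strens, 2000) draws a system from the posterior and acts optimally for it. Osband et al. (2013) analyzed this method in episodic problems, and Goo and Hong (2026) showed that its leading regret term there is minimax optimal for arbitrary priors. For continuing problems, Abbasi-Yadkori and Szepesvári (2014) proposed Lazy PSRL, which resamples only when the determinant of an information matrix doubles. Their Theorem 2 asserts $\widetilde O(\sqrt T)$ regret for smoothly parameterized systems. Osband and Van Roy (2016) showed that one step of its proof fails, because phase lengths depend on the sample, and left the statement open.

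Later guarantees cover other classes of systems. Ouyang et al. (2017) obtain $\widetilde O(Hn\sqrt{dT})$ Bayesian regret in finite MDPs, with order $\sqrt T$ policy changes. Theocharous et al. (2018) need only $O(\log T)$ changes, but assume a scalar parameter whose posterior variance decays like $(\log T)/t$. Optimistic methods for general model classes (He et al., 2024) rely on high-probability confidence sets, whereas Lazy PSRL assumes only a second-moment bound.

In finite MDPs the strongest Bayesian guarantees follow from worst-case bounds. The rate $\sqrt{HndT}$ cannot be improved (Jaksch et al., 2010), and Zhang and Ji (2019) and Boone and Zhang (2024) attain it for very large $T$. The best finite-time bounds we know are those of Zamir et al. (2026). They also prove that an additive term of order $H^2nd$ is unavoidable when $H$ is unknown.

We prove three results.

1. Under the assumptions made for Lazy PSRL, selecting among several posterior samples gives $\widetilde O(\sqrt T)$ regret with logarithmically many policy changes (Theorem 1).
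2. Lazy PSRL itself can have linear regret. More generally, any controller that follows optimal policies of $N$ posterior samples can suffer regret $T/(12N)$ (Theorem 2). Theorem 1 matches this tradeoff for $N\le\sqrt T$, up to logarithms.
3. In finite MDPs, the extra powers of $n$ in the known bounds can be removed (Theorem 3 and Corollary 4).

The table compares the finite-MDP bounds for $H\ge1$, without logarithmic factors.

| | $H$ known | $H$ unknown |
|---|---|---|
| Zamir et al. (2026) | $\sqrt{HndT}+Hn^2d$ | $\sqrt{HndT}+H^2n^3d$ |
| Corollary 4 | $\sqrt{HndT}$ | $\sqrt{HndT}+H^2nd$ |

## 2 Problem Setting

We use the model of Abbasi-Yadkori and Szepesvári (2014). A parameter $\Theta_*$ is drawn from a prior $P_0$ supported on $\mathcal S\subset\mathbb R^{m\times n}$. At time $t$ the controller sees $x_t\in\mathcal X\subset\mathbb R^n$, chooses $a_t\in\mathcal A$, and pays $\ell_t=\ell(x_t,a_t)$ for a known function $\ell$. The next state has law $p(\cdot\mid x_t,a_t,\Theta_*)$.

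Let $\mathcal F_t$ be generated by $x_1,a_1,\dots,x_t$ and the controller's random draws before time $t$. Let $P_t$ be the posterior given $\mathcal F_t$. For $M\succeq0$, put $\|\Theta\|_M=\|M^{1/2}\Theta\|_2$, where $\|\cdot\|_2$ is the spectral norm.

**Assumption A1 (Smooth Dynamics).** We have $x_{t+1}=f(x_t,a_t,\Theta_*,\xi_{t+1})$, with i.i.d. noise $\xi_{t+1}$ independent of $\Theta_*$ and the past. There are known $m\times m$ matrices $M(x,a)\succeq0$ such that, for all $\Theta,\Theta'\in\mathcal S$,
$$\mathbb E\|f(x,a,\Theta,\xi)-f(x,a,\Theta',\xi)\|\le\|\Theta-\Theta'\|_{M(x,a)}.$$

The optimal average loss $J(\Theta)$ and the value function $h(\cdot,\Theta)$ solve the average cost optimality equation
$$J(\Theta)+h(x,\Theta)=\min_{a}\Big\{\ell(x,a)+\int h(y,\Theta)\,p(dy\mid x,a,\Theta)\Big\}.\tag{1}$$
An action is $\sigma$-suboptimal for $\Theta$ if it attains this minimum within $\sigma$. The regret is
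$$R_T=\mathbb E\sum_{t=1}^T\big(\ell_t-J(\Theta_*)\big).$$
If $0\le h\le H$, summing (1) shows that every controller has $R_T\ge-H$. A controller's excess loss over a Bayes-optimal one is therefore at most $R_T+H$.

## 3 The Lazy Best-of-$N$ PSRL Algorithm

Fix $V\succ0$ and define
$$M_t=M(x_t,a_t),\qquad V_t=V+\sum_{s<t}M_s,\qquad \kappa_t=1+\Big\lfloor\log_2\frac{\det V_t}{\det V}\Big\rfloor .$$
Lazy PSRL draws one sample each time $\det V_t$ has doubled since the previous draw. The algorithm in Figure 1 draws several samples and keeps the one with the smallest penalized average loss. Its inputs $B$, $C$ and $\widehat\Theta_t$ are those of Assumptions A2 and A3 below. It uses a planner that returns $J(\Theta)$ and near-optimal actions for a given $\Theta$.

> **Inputs:** $P_0$, $V$, $B$, $C$, the estimator $\widehat\Theta_t$, and $\alpha\in[0,1]$.
>
> At each time $t=1,2,\dots$, with $\tau$ the start of the current phase:
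>
> 1. Start a new phase if $t\in\{1,2,4,\dots\}$, or $\kappa_t>\kappa_\tau$, or $\|\widehat\Theta_t-\widehat\Theta_\tau\|_{V_\tau}>3\sqrt C$. In that case:
>    - Set $\tau\leftarrow t$, $\ \lambda_\tau=\frac B{10}\sqrt{\kappa_\tau/(C\tau)}$ and $r_\tau(\Theta)=\|\Theta-\widehat\Theta_\tau\|_{V_\tau}$.
>    - Draw $\lceil\tau^\alpha\rceil$ independent samples from $P_\tau$. If none has $r_\tau^2\le2C$, keep drawing until one does.
>    - Let $\widetilde\Theta_\tau$ be the sample minimizing $F_\tau(\Theta)=J(\Theta)+\lambda_\tau r_\tau(\Theta)^2$.
> 2. Play an action that is $\sigma_t$-suboptimal for $\widetilde\Theta_\tau$.

*Figure 1: Lazy Best-of-$N$ PSRL.*

Obtaining optimism from several samples is an idea of Asmuth et al. (2009), also used by Agrawal and Jia (2017). Biasing an estimate toward low cost goes back to Kumar and Becker (1982). The first two tests in step 1 come from Theocharous et al. (2018) and Abbasi-Yadkori and Szepesvári (2011). The third test lets us work with a second-moment bound although phase lengths are random.

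## 4 Results for Smoothly Parameterized Systems

The remaining assumptions are also those made for Lazy PSRL.

**Assumption A2 (Posterior Concentration).** There are $C>0$ and $\mathcal F_t$-measurable estimates $\widehat\Theta_t$ with $\mathbb E[\|\Theta_*-\widehat\Theta_t\|_{V_t}^2\mid\mathcal F_t]\le C$ almost surely, for all $t$.

**Assumption A3 (Regular Value Functions).** There are $H,B>0$ such that, for each $\Theta\in\mathcal S$, equation (1) has a solution in which $h(\cdot,\Theta)$ is $B$-Lipschitz and takes values in $[0,H]$.

**Assumption A4 (Bounded Trace).** For all $t$, $\mathbb E\operatorname{tr}M_t\le\Phi^2$.

We state A2 in the conditional form in which Abbasi-Yadkori and Szepesvári use and verify it. We state A4 in the weaker form they use for forcefully stabilized systems. Let $D=\sup_{\mathcal S}J-\inf_{\mathcal S}J$. Evaluating (1) at any fixed state gives $D\le2H$.

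**Theorem 1.** *Let A1–A4 hold, and put*
$$\Gamma_T=1+m\log_2\Big(1+\frac{T\Phi^2}{m\lambda_{\min}(V)}\Big),\qquad \Lambda_T=\tfrac43(\Gamma_T+\log_2T).$$
*For every $T\ge1$, Lazy Best-of-$N$ PSRL satisfies*
$$R_T\le20B\sqrt{C\,\Gamma_T\,T}+(2H+DT^{1-\alpha})\Lambda_T+\sum_{t=1}^T\mathbb E\sigma_t .$$
*Up to time $T$, it uses in expectation at most $\Lambda_T$ phases and $(T^\alpha+3)\Lambda_T$ posterior samples.*

Any $\alpha\ge1/2$ gives the rate claimed for Lazy PSRL. For $\alpha\le1/2$ and exact planning, $\widetilde O(T^\alpha)$ samples give regret $\widetilde O(T^{1-\alpha})$.

Each sample costs a call to the planner, and the next theorem shows that fewer samples do not suffice. Call a controller *sample-and-plan* if each of its actions is optimal for some parameter it has already drawn from a posterior. With exact planning, this class includes Lazy PSRL, Figure 1, and the algorithms of Ouyang et al. (2017) and Theocharous et al. (2018).

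**Theorem 2.** *For each $\rho\in(0,1)$ there is a problem with two states and two actions that satisfies A1–A4 under every controller, with $m=V=B=C=H=\Phi=1$ and $M\le1$ everywhere, and has the following properties.*

*(a) Some controller has $R_T\le1$ for all $T$.*

*(b) Lazy PSRL, with exact planning and its first parameter drawn from the prior, has $R_T\ge\rho(1-\rho)T/3$ for all $T$.*

*(c) A sample-and-plan controller that draws at most $N$ samples in expectation up to time $T$ has $R_T\ge\rho(1-\rho N)T/3$. For $\rho=1/(2N)$, this bound is $T/(12N)$.*

Parts (a) and (b) refute Theorem 2 of Abbasi-Yadkori and Szepesvári (2014).

## 5 Results for Finite MDPs

We now let $\mathcal X$ have $n$ elements and $\mathcal A$ have $d$ elements, and take $\ell\in[0,1]$. The parameter $\Theta$ is a stochastic matrix with rows $p_1,\dots,p_m$. A known map $\zeta:\mathcal X\times\mathcal A\to\{1,\dots,m\}$ selects a row, so that $p(\cdot\mid x,a,\Theta)=p_{\zeta(x,a)}$. A general finite MDP has $m=nd$, and $m$ is smaller when state-action pairs share rows. We write $p_zv=\sum_yp_z(y)v(y)$.

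In existing analyses, the value function depends on the very transitions used to estimate its expectation. Controlling this dependence costs a factor of $n$ in the additive term. We instead split the current value function into increments over the last $1,2,4,\dots$ uses of a row. Each increment is estimated only from transitions observed after it was formed.

Fix a horizon $T$ and a threshold $G\ge1$. Put
$$L=\lceil\log_2(4mT)\rceil,\qquad\iota=5L,\qquad\mathcal C=\{2^kG/T:\ 0\le k<2L\}.$$
For $y_1,\dots,y_w\ge0$, define the lower confidence bound
$$\operatorname{LCB}(y_1,\dots,y_w)=\max_{c\in\mathcal C}\Big\{e^{-\iota/w}\prod_{j=1}^w(y_j+c)^{1/w}-c\Big\}.$$

The subroutine in Figure 2 tries to achieve a target average loss $g$. If its value function overflows the threshold, the target was too low, and the main loop raises it.

> **Run$(g,T_0)$.** Discard all data and restart the clock. Set $q_1\equiv0$ and $h_0\equiv0$. For $t=1,\dots,T_0$:
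>
> 1. Define $h_t(x)=\max\{0,\ \min_a[\ell(x,a)-g+q_t(\zeta(x,a))]\}$. If $\max_xh_t(x)>G$, stop and report *overflow*.
> 2. Play an action $a_t$ attaining the minimum at $x_t$. Set $z_t=\zeta(x_t,a_t)$ and observe $x_{t+1}$.
> 3. Let $t_1<\dots<t_N=t$ be the times at which row $z_t$ has been used, with $t_i=0$ for $i\le0$. Write
> $$u_{i,w}=h_{t_i}-h_{t_{i-w}},\qquad\hat\mu_{i,w}=\operatorname{LCB}\big(u_{i,w}(x_{t_i+1}),\dots,u_{i,w}(x_{t_{i+w-1}+1})\big).$$
> 4. Leave the other entries of $q$ unchanged, and set
> $$q_{t+1}(z_t)=\min\Big\{G,\ \max\Big\{q_t(z_t),\ \sum_{w\in\{1,2,4,\dots\},\,w\le N}\hat\mu_{N-w+1,w}\Big\}\Big\}.$$
>
> **Main loop.** Set $b_0=0$. For epochs $j=0,1,\dots$:
>
> 1. Put $g_{j,k}=b_j+(2^k-1)/T$ for $k\ge0$.
> 2. Call Run$(g_{j,k},2^j)$ for $k=1,2,\dots$ until a call ends without overflow. For that $k$, set $b_{j+1}=g_{j,k-1}$.
>
> Stop as soon as $T$ actions have been played in total.

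*Figure 2: Multiscale Q-learning.*

Estimating differences of monotone value functions is a known variance-reduction device (Sidford et al., 2018; Zhang et al., 2020), and Jin et al. (2024) use it recursively. Ji and Li (2023) use variance reduction in discounted problems to obtain a burn-in time that is linear in $nd$ and polynomial in the effective horizon. Searching over a target average loss is familiar from planning (Bertsekas, 1998). The new ingredient is the variance bound for increments in Lemmas 6 and 7.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Suppose (1) has a solution for $\Theta$ with $0\le h(\cdot,\Theta)\le H\le G$. Then, from any initial state, Multiscale Q-learning satisfies*
$$\mathbb E_\Theta\sum_{t=1}^T\big(\ell_t-J(\Theta)\big)\le c_0\Big(L^5\sqrt{H\,J(\Theta)\,m\,T}+L^{10}\,mG\Big).$$

Here $J(\Theta)\le1$, and the number of states enters only through $m$. The algorithm uses $G$ but not $H$. Restarting it on doubling horizons removes the need to know $T$.

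**Corollary 4.** *Let $P_0$ be any prior under which (1) is almost surely solvable. Let $H_*$ be the larger of $1$ and the span of $h(\cdot,\Theta_*)$. The following hold for every $T\ge1$.*

*(a) If $H_*\le H$ almost surely and $G=H$, then $R_T=O\big(L^5\sqrt{HmT}\big)$.*

*(b) If $G=\max\{1,\sqrt{T/m}\}$, then $R_T=O\big(L^{10}\,\mathbb E[\sqrt{H_*mT}+H_*^2m]\big)$.*

Letting the threshold grow with $T$ in (b) follows Zamir et al. (2026). For $m=nd$, the additive term in (b) has the order of their lower bound.

Part (a) is optimal up to logarithms. For $n,d\ge10$, $H\ge20\log_dn$ and $T\ge Hnd$, Jaksch et al. (2010, Theorem 5) prove a lower bound of $0.015\sqrt{HndT}$. Their instance is a randomly chosen MDP whose diameter, and hence span, is at most $H$.

These gains have costs. Our bounds hold in expectation and carry large powers of $L$, while those of Zamir et al. hold with high probability and can adapt to the transition variance. Multiscale Q-learning runs in polynomial time and needs no planner, but it may change its policy at every step.

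## References

- Y. Abbasi-Yadkori and Cs. Szepesvári (2011). Regret bounds for the adaptive control of linear quadratic systems. *COLT*.
- Y. Abbasi-Yadkori and Cs. Szepesvári (2014). Bayesian optimal control of smoothly parameterized systems: The lazy posterior sampling algorithm. arXiv:1406.3926.
- S. Agrawal and R. Jia (2017). Posterior sampling for reinforcement learning: Worst-case regret bounds. arXiv:1705.07041.
- J. Asmuth, L. Li, M. Littman, A. Nouri and D. Wingate (2009). A Bayesian sampling approach to exploration in reinforcement learning. *UAI*.
- M. G. Azar, I. Osband and R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- D. Bertsekas (1998). A new value iteration method for the average cost dynamic programming problem. *SIAM J. Control Optim.*
- V. Boone and Z. Zhang (2024). Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234.
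- T. Goo and K. Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- J. He, H. Zhong and Z. Yang (2024). Sample-efficient learning of infinite-horizon average-reward MDPs with general function approximation. *ICLR*.
- T. Jaksch, R. Ortner and P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
- X. Ji and G. Li (2023). Regret-optimal model-free reinforcement learning for discounted MDPs with short burn-in time. arXiv:2305.15546.
- Y. Jin, I. Karmarkar, A. Sidford and J. Wang (2024). Truncated variance reduced value iteration. *NeurIPS*.
- P. R. Kumar and A. Becker (1982). A new family of optimal adaptive controllers for Markov chains. *IEEE Trans. Automat. Control*.
- I. Osband, D. Russo and B. Van Roy (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.
- I. Osband and B. Van Roy (2016). Posterior sampling for reinforcement learning without episodes. arXiv:1608.02731.
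- Y. Ouyang, M. Gagrani, A. Nayyar and R. Jain (2017). Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*.
- A. Sidford, M. Wang, X. Wu, L. Yang and Y. Ye (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- M. Strens (2000). A Bayesian framework for reinforcement learning. *ICML*.
- G. Theocharous, Z. Wen, Y. Abbasi-Yadkori and N. Vlassis (2018). Scalar posterior sampling with applications. *NeurIPS*.
- I. Waudby-Smith and A. Ramdas (2024). Estimating means of bounded random variables by betting. *JRSS B*.
- G. Zamir, M. Zurek and Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.
- Z. Zhang and X. Ji (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.
- Z. Zhang, Y. Zhou and X. Ji (2020). Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

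## Appendix A: Some Useful Lemmas

We use the notation of Section 5. Note that $L\ge2$ and $2^L\ge4mT$. The first lemma is a confidence bound of the betting type (see Waudby-Smith and Ramdas, 2024).

**Lemma 5.** *Let $y_1,\dots,y_w\in[0,G]$, with $w\le T$, be i.i.d. with mean $\mu$ and standard deviation $s$. With probability at least $1-4Le^{-\iota}$,*
$$0\le\mu-\operatorname{LCB}(y_1,\dots,y_w)\le5s\sqrt{\iota/w}+\frac{2\iota}{w}\Big(\mu+\frac GT\Big).\tag{2}$$

*Proof.* For $c\in\mathcal C$, the product $\prod_j(y_j+c)/(\mu+c)$ has mean one. It therefore exceeds $e^\iota$ with probability at most $e^{-\iota}$. A union bound over the $2L$ values of $c$ gives the left inequality.

For the right inequality, put $\bar c=s\sqrt{w/\iota}\le G\sqrt T$. Choose $c\in\mathcal C$ with $\bar c\le c\le2\bar c+G/T$. Then
$$\mathbb E\frac{\mu+c}{y_1+c}=1+\mathbb E\frac{(y_1-\mu)^2}{(y_1+c)(\mu+c)}\le\exp\Big(\frac{s^2}{c(\mu+c)}\Big).$$
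Apply Markov's inequality to $\prod_j(\mu+c)/(y_j+c)$. With probability at least $1-e^{-\iota}$,
$$\operatorname{LCB}\ge(\mu+c)\exp\Big(-\frac{2\iota}w-\frac{s^2}{c(\mu+c)}\Big)-c\ \ge\ \mu-\frac{2\iota(\mu+c)}w-\frac{s^2}c .$$
The choice of $c$ gives (2). ∎

Fix $K>0$ and put $\epsilon=K/T$. On $[0,K]$, define
$$\psi(y)=(y+\epsilon)\ln\frac{e(K+\epsilon)}{y+\epsilon}.$$
Then $0\le\psi'\le\ln(T+1)\le L$ and $\psi''(y)=-1/(y+\epsilon)$. For a distribution $p$ and a function $u:\mathcal X\to[0,K]$, let $\operatorname{sd}_p(u)$ be the standard deviation of $u$, and put
$$\operatorname{Ent}_p(u)=\psi(pu)-p\,\psi(u)\ge0 .$$
Finally, write $\lfloor t\rfloor_l=2^l\lfloor t/2^l\rfloor$.

The next lemma is deterministic. It bounds increments between arbitrary times by increments from dyadic reference times. These reference times are the same for all rows, which will allow us to telescope along the trajectory.

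**Lemma 6.** *Let $0=v_0\le v_1\le\dots\le v_\eta\le K$ be functions on $\mathcal X$, with $\eta\le T$. Let $1\le t_1<\dots<t_N\le\eta$, and set $t_i=0$ for $i\le0$. Define*
$$Z(w)=\frac1{\sqrt w}\sum_{i=1}^N\operatorname{sd}_p(v_{t_i}-v_{t_{i-w}}),\qquad e_i=\max_{1\le l\le L}\operatorname{Ent}_p(v_{t_i}-v_{\lfloor t_i\rfloor_l}),\qquad\mathcal E=\sum_{i=1}^Ne_i .$$
*Then $Z(w)\le9L^{3/2}\sqrt{K\mathcal E}$ for all $w\in\{1,2,4,\dots,2^L\}$.*

*Proof.* Write $u_{i,w}=v_{t_i}-v_{t_{i-w}}$, drop the subscript $p$, and let $\|\cdot\|$ be the $L^2(p)$ norm. For $i\le0$ we have $u_{i,w}=0$ and $e_i=0$. Telescoping gives $\sum_{i\le N}pu_{i,w}\le wK$.

**Entropy controls truncated variance.** Let $\mu=pu$ and $\delta=|y-\mu|$. By Taylor's theorem,
$$\psi(\mu)+\psi'(\mu)(y-\mu)-\psi(y)\ge\frac{\delta^2}{2(\mu+\delta+\epsilon)}.$$
The right side increases with $\delta$. Replacing $\delta$ by $\delta\wedge c$ and integrating gives, for every $c\ge0$,
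$$\big\||u-pu|\wedge c\big\|^2\le2(pu+c+\epsilon)\operatorname{Ent}(u).\tag{3}$$
Take $c=K$. Since $\lfloor t_i\rfloor_L=0$, we get $\operatorname{sd}(v_{t_i})^2\le6Ke_i$. Hence $\sum_{i\le N}\operatorname{sd}(u_{i,w})^2\le24K\mathcal E$, and Cauchy–Schwarz gives
$$\frac1{\sqrt w}\sum_{N-w<i\le N}\operatorname{sd}(u_{i,w})\le5\sqrt{K\mathcal E}.\tag{4}$$
In particular, $Z(2^L)\le5\sqrt{K\mathcal E}$.

**A common reference time.** Fix $w$. For $1\le i\le N$, let $I_i$ be the smallest dyadic interval $[k2^l,(k+1)2^l)$ containing both $t_{i-w}$ and $t_i$. Its level satisfies $1\le l\le L$. Let $s_i$ be its left endpoint, and put $\beta_i=p(v_{t_i}-v_{s_i})$.

If $I_i=I$, then $t_{i-w}$ lies in the left half of $I$ and $t_i$ lies in the right half. For a given $I$, this holds for at most $w$ indices $i$. Each such $\beta_i$ is at most the increase of $t\mapsto pv_t$ over $I\cap[0,\eta]$. On each level these increases sum to at most $K$. Therefore
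$$\sum_i\beta_i\le wLK.$$

Write $u_{i,w}=u'-u''$, where $u'=v_{t_i}-v_{s_i}$ and $u''=v_{t_{i-w}}-v_{s_i}$. Both are nonnegative with mean at most $\beta_i$. Also $\operatorname{Ent}(u')\le e_i$ and $\operatorname{Ent}(u'')\le e_{i-w}$. By (3),
$$\begin{aligned}\operatorname{sd}(u_{i,w}\wedge c)&\le\big\||u_{i,w}-pu_{i,w}|\wedge c\big\|\le\big\||u'-pu'|\wedge c\big\|+\big\||u''-pu''|\wedge c\big\|\\&\le2\sqrt{(\beta_i+c+\epsilon)(e_i+e_{i-w})}.\end{aligned}$$
Since $N\epsilon\le K$, any numbers $c_i\ge0$ with $\sum_ic_i\le2wK$ satisfy
$$\sum_{i=1}^N\operatorname{sd}(u_{i,w}\wedge c_i)\le2\sqrt{2(L+3)wK\mathcal E}.\tag{5}$$

**Passing the tails to the next scale.** We have $u_{i,2w}=u_{i,w}+u_{i-w,w}$. Put $c_i=pu_{i,2w}$, so that $\sum_ic_i\le2wK$. All increments are nonnegative, so pointwise
$$(u_{i,w}-c_i)_+^2+(u_{i-w,w}-c_i)_+^2\le(u_{i,2w}-c_i)^2 .$$
The right side has mean $\operatorname{sd}(u_{i,2w})^2$. Using $u=u\wedge c+(u-c)_+$, we obtain
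$$\operatorname{sd}(u_{i,w})+\operatorname{sd}(u_{i-w,w})\le\sqrt2\operatorname{sd}(u_{i,2w})+\operatorname{sd}(u_{i,w}\wedge c_i)+\operatorname{sd}(u_{i-w,w}\wedge c_i).$$
Sum over $1\le i\le N$ and divide by $2\sqrt w$. The left side becomes $Z(w)$ minus half of the left side of (4). Both truncated sums are bounded by (5), the second after a shift of index. Thus
$$Z(w)\le Z(2w)+\big(\tfrac52+2\sqrt{2(L+3)}\big)\sqrt{K\mathcal E}\le Z(2w)+7\sqrt{LK\mathcal E}.$$
At most $L$ iterations give $Z(w)\le(5+7L^{3/2})\sqrt{K\mathcal E}\le9L^{3/2}\sqrt{K\mathcal E}$. ∎

The last lemma adapts the total-variance argument (Azar et al., 2017), with $\psi$ in place of the square. Fix $\Theta$. Suppose $(x_t,z_t)$ is $\mathcal F_t$-measurable and $x_{t+1}\sim p_{z_t}$ given $\mathcal F_t$. Write
$$\Delta_tv=p_{z_t}v-v(x_t).$$

**Lemma 7.** *Let $\eta\le T$ satisfy $\{t\le\eta\}\in\mathcal F_t$. Let $v_t$ be $\mathcal F_t$-measurable functions with $0=v_0\le v_1\le\dots\le v_\eta\le K$. Suppose that, for each $1\le l\le L$,*
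$$\mathbb E\sum_{t\le\eta}\Big(|\Delta_t(v_t-v_{\lfloor t\rfloor_l})|+\|v_t-v_{t-1}\|_\infty\Big)\le Y .$$
*Let $Z_z(w;v)$ be the quantity $Z(w)$ of Lemma 6 for $p=p_z$ and the times $t\le\eta$ with $z_t=z$. Then, for $w\in\{1,2,4,\dots,2^L\}$,*
$$\mathbb E\sum_{z=1}^mZ_z(w;v)\le9L^{5/2}\sqrt{KmY}.$$

*Proof.* Fix $l$ and put $u_t=v_t-v_{\lfloor t\rfloor_l}$. The reference function never decreases, so $u_t\le u_{t-1}+\|v_t-v_{t-1}\|_\infty$. Since $0\le\psi'\le L$,
$$\psi(p_{z_t}u_t)\le\psi(u_{t-1}(x_t))+L\big(|\Delta_tu_t|+\|v_t-v_{t-1}\|_\infty\big).$$
Also $p_{z_t}\psi(u_t)=\mathbb E[\psi(u_t(x_{t+1}))\mid\mathcal F_t]$. Subtracting and telescoping gives
$$\mathbb E\sum_{t\le\eta}\operatorname{Ent}_{p_{z_t}}(u_t)\le\mathbb E\big[\psi(0)-\psi(u_\eta(x_{\eta+1}))\big]+LY\le LY .$$
Summing over $l$ shows that the quantities $\mathcal E_z$ of Lemma 6 satisfy $\mathbb E\sum_z\mathcal E_z\le L^2Y$. Apply Lemma 6 to each row, followed by the Cauchy–Schwarz and Jensen inequalities. ∎

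## Appendix B: Proofs

### Proof of Theorem 1

The arithmetic–geometric mean inequality, Jensen's inequality and A4 give $\mathbb E\kappa_T\le\Gamma_T$. Phase starts are finite stopping times, so A2 holds at them too.

**Counting phases.** Let $\nu$ be the number of phases started by time $T$. The first two tests start at most $\log_2T+\kappa_T$ of them.

Let $\tau<\tau'$ be consecutive phase starts. If the third test fires at $\tau'$, then $V_\tau\preceq V_{\tau'}$ and A2 give
$$\mathbb E[r_\tau(\Theta_*)\mid\mathcal F_{\tau'}]\ge3\sqrt C-\mathbb E\big[\|\Theta_*-\widehat\Theta_{\tau'}\|_{V_{\tau'}}\mid\mathcal F_{\tau'}\big]\ge2\sqrt C.$$
On this event $\mathbb E[r_\tau(\Theta_*)^2\mid\mathcal F_{\tau'}]\ge4C$. Since $\mathbb E[r_\tau(\Theta_*)^2\mid\mathcal F_\tau]\le C$, the event has probability at most $1/4$ given $\mathcal F_\tau$. Hence $\mathbb E\nu\le\log_2T+\Gamma_T+\mathbb E\nu/4$, that is, $\mathbb E\nu\le\Lambda_T$.

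Each sample has $r_\tau^2\le2C$ with conditional probability at least $1/2$. A phase therefore draws at most $T^\alpha+3$ samples in conditional expectation.

**Decomposing the regret.** Let $\tau=\tau(t)$ be the start of the phase containing $t$. It is $\mathcal F_t$-measurable, and $\tau\le t<2\tau$ and $\kappa_\tau=\kappa_t$. Define
$$\delta_t=\int h(y,\widetilde\Theta_\tau)\,\big[p(dy\mid x_t,a_t,\Theta_*)-p(dy\mid x_t,a_t,\widetilde\Theta_\tau)\big].$$
By A1 and A3, $\delta_t\le\min\{H,\ B\|\widetilde\Theta_\tau-\Theta_*\|_{M_t}\}$. Apply (1) to $\widetilde\Theta_\tau$. The terms $h(x_t,\widetilde\Theta_\tau)-h(x_{t+1},\widetilde\Theta_\tau)$ sum to at most $H$ in each phase, so
$$R_T\le\mathbb E\sum_{t\le T}\big[J(\widetilde\Theta_\tau)-J(\Theta_*)+\delta_t\big]+H\Lambda_T+\sum_{t\le T}\mathbb E\sigma_t.\tag{6}$$

Call $t$ *exceptional* if $\kappa_{t+1}>\kappa_t$. Such a step ends a phase, so there are at most $\nu$ of them up to time $T$. Put $w_t=0$ at exceptional steps and $w_t=\operatorname{tr}(V_\tau^{-1}M_t)$ otherwise. At a non-exceptional step,
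$$\delta_t\le B\sqrt{w_t}\big(r_\tau(\widetilde\Theta_\tau)+r_\tau(\Theta_*)\big)\le\lambda_\tau r_\tau(\widetilde\Theta_\tau)^2+\lambda_\tau r_\tau(\Theta_*)^2+\frac{B^2w_t}{2\lambda_\tau}.$$

Let $E_\tau$ be the event that $F_\tau(\Theta_*)$ is strictly below the score $F_\tau$ of each of the first $\lceil\tau^\alpha\rceil$ samples. Outside $E_\tau$ we have $F_\tau(\widetilde\Theta_\tau)\le F_\tau(\Theta_*)$. In every case, the sample with $r_\tau^2\le2C$ ensures that $F_\tau(\widetilde\Theta_\tau)\le F_\tau(\Theta_*)+D+2\lambda_\tau C$. The bracket in (6) is therefore at most
$$H\mathbf 1\{t\text{ exceptional}\}+D\mathbf 1\{E_\tau\}+2\lambda_\tau\big(C+r_\tau(\Theta_*)^2\big)+\frac{B^2w_t}{2\lambda_\tau}.$$

**Bounding the four terms.** The first term contributes at most $H\Lambda_T$.

For the second, we sum over phases. Given the history at a phase start $\tau$, the first $\lceil\tau^\alpha\rceil$ samples and $\Theta_*$ are i.i.d. So $E_\tau$ has conditional probability at most $\tau^{-\alpha}$. The phase lasts at most $\tau$ steps on every outcome. The contribution is thus at most $DT^{1-\alpha}\Lambda_T$.

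For the third, the algorithm ensures $\|\widehat\Theta_t-\widehat\Theta_\tau\|_{V_\tau}\le3\sqrt C$. By A2 at time $t$ and Minkowski's inequality, $\mathbb E[r_\tau(\Theta_*)^2\mid\mathcal F_t]\le16C$. The weight $\lambda_\tau$ is $\mathcal F_t$-measurable and at most $\frac B{10}\sqrt{2\kappa_t/(Ct)}$. The contribution is at most
$$34C\sum_{t\le T}\mathbb E\lambda_{\tau(t)}\le10B\sqrt{C\Gamma_TT}.$$

For the fourth, fix $k$ and consider the non-exceptional times $t\le T$ with $\kappa_t=k$. If there are any, they form an interval $[s,s')$ in which $s$ is a phase start and $\kappa_{s'}=\kappa_s$. Since $\operatorname{tr}A\le\det(I+A)-1$ for $A\succeq0$,
$$\sum_{s\le t<s'}w_t\le\operatorname{tr}\big(V_s^{-1}(V_{s'}-V_s)\big)\le\frac{\det V_{s'}}{\det V_s}-1\le1 .$$
The contribution is at most $5B\sqrt{CT}\;\mathbb E\sum_{k\le\kappa_T}k^{-1/2}\le10B\sqrt{C\Gamma_TT}$. Substituting the four bounds in (6) proves the theorem. ∎

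### Proof of Theorem 2

Let $\mathcal X=\mathcal A=\mathcal S=\{0,1\}$, $x_1=0$ and $\mathbb P(\Theta_*=1)=\rho$. Set
$$x_{t+1}=\Theta_*a_t,\qquad\ell(x,a)=\frac{2-2x+a}3,\qquad M(x,a)=a .$$
Assumptions A1 and A4 are immediate. For A2, let $\widehat\Theta_t$ be the posterior mean. Until action $1$ is used we have $V_t=1$, and afterwards $\Theta_*$ is known.

For A3, take $h(x,\Theta)=2(1-x)/3$ and $J(\Theta)=(2-\Theta)/3$. Then
$$\ell(x,a)+h(\Theta a,\Theta)-h(x,\Theta)-J(\Theta)=\tfrac13\mathbf 1\{a\ne\Theta\}.$$
So (1) holds, and $a=\Theta$ is the unique optimal action. Summing this identity gives
$$R_T=\tfrac13\,\mathbb E\sum_{t\le T}\mathbf 1\{a_t\ne\Theta_*\}+\tfrac23\,\mathbb Ex_{T+1}.$$
Playing $a_1=1$ and then $a_t=x_2$ forever proves (a).

For a sample-and-plan controller, let $E$ be the event that no sample drawn up to time $T$ equals $1$. Until such a sample appears, all actions and states are $0$, whatever $\Theta_*$ is. During this period the posterior equals the prior, and $E$ is independent of $\Theta_*$. Therefore
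$$R_T\ge\rho\,\mathbb P(E)\,T/3 .$$

If the first sample of Lazy PSRL is $0$, then $V_t$ never changes and no other sample is drawn. So $\mathbb P(E)=1-\rho$, which proves (b).

In general, each draw up to and including the first $1$ equals $1$ with conditional probability $\rho$. Hence $\mathbb P(E^c)\le\rho N$, which proves (c). ∎

### Proof of Theorem 3

Fix $\Theta$, and write $J=J(\Theta)\in[0,1]$ and $h_*=h(\cdot,\Theta)$. The symbol $\lesssim$ hides absolute constants.

We first analyze one call Run$(g,T_0)$ with $g\ge0$ and $T_0\le T$, conditionally on the history before the call. A call cut off by the horizon is a call with a smaller $T_0$. Throughout, $w$ ranges over powers of two.

**Accuracy of the estimates.** Both $q_t$ and $h_t$ are nondecreasing in $t$, and $h_t\le G$ at every executed step. Thus $0\le u_{i,w}\le G$. Call an estimate $\hat\mu_{i,w}$ for row $z$ *accurate* if it satisfies (2) with $\mu=p_zu_{i,w}$ and $s=\operatorname{sd}_{p_z}(u_{i,w})$.

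Generate the transitions by giving each row an independent i.i.d. list of next states, read in order. The function $u_{i,w}$ is determined before entries $i,\dots,i+w-1$ of its row's list are read, so Lemma 5 applies conditionally. A union bound over $z$, $i$ and $w$ shows that some estimate is inaccurate with probability at most $4mTL^2e^{-5L}\le2^{-4L}$.

Let $\eta$ be the first step at which an inaccurate estimate is computed. If there is no such step, let $\eta$ be the number of executed steps. Then $\{t\le\eta\}\in\mathcal F_t$.

The increments in step 4 telescope:
$$\sum_{w\le N}u_{N-w+1,w}=h_{t_N}.\tag{7}$$
Suppose all estimates before step $s\ge1$ are accurate. Then (7) gives $q_s(z)\le p_zh_{s-1}$ for every $z$, and the cap in step 4 has had no effect. Consequently, for all $(x,a)$,
$$h_s(x)\le\max\{0,\ \ell(x,a)-g+p_{\zeta(x,a)}h_{s-1}\}.\tag{8}$$
If $g\ge J$, induction using (1) and (8) gives $h_s\le h_*\le G$. Hence, **when the estimates are accurate, an overflow implies $g<J$.**

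**Decomposing the excess loss.** Let
$$X=\max\Big\{0,\ \mathbb E\sum_{t\le\eta}(\ell_t-g)\Big\}\le T_0.$$
Each entry of $q$ grows by at most $G$ in total, so
$$\sum_{t\le\eta}\|h_t-h_{t-1}\|_\infty\le G+mG\le2mG.\tag{9}$$
For any $\mathcal F_t$-measurable functions with $0=v_0\le v_1\le\dots\le v_\eta\le G$, telescoping gives
$$\mathbb E\sum_{t\le\eta}\Delta_tv_t=\mathbb E\Big[v_\eta(x_{\eta+1})-\sum_{t\le\eta}(v_t-v_{t-1})(x_t)\Big]\le G.\tag{10}$$

The choice of $a_t$ gives $\ell_t-g\le h_t(x_t)-q_t(z_t)$. By (9) and the equality in (10), $\mathbb E\sum_{t\le\eta}\Delta_th_t\ge-2mG$. Therefore
$$X\le2mG+\mathbb E\sum_{t\le\eta}\big(p_{z_t}h_t-q_t(z_t)\big).$$

Consider the $(N+1)$-st use of row $z$. By (7), its summand is at most
$$p_z(h_{t_{N+1}}-h_{t_N})+\sum_{w\le N}\big(p_zu_{N-w+1,w}-\hat\mu_{N-w+1,w}\big).$$
The first terms sum over $N$ to at most $G$. To the others we apply (2), together with $\sum_i(p_zu_{i,w}+G/T)\le2wG$. There are at most $L$ values of $w$, so
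$$X\le(3+4\iota L)\,mG+5\sqrt\iota\sum_{w\le T}\mathbb E\sum_zZ_z(w;h).\tag{11}$$

**Bounding the drifts.** Split $h_t=v_t^++v_t^-$, where
$$v_t^+=(h_t-h_*)_+\in[0,G],\qquad v_t^-=h_t\wedge h_*\in[0,H].$$
Both sequences start at zero, are nondecreasing, and satisfy (9). Fix $l$. For $t\le\eta$, write $t'=\lfloor t\rfloor_l$.

By (8) and $g\ge0$, we have $\ell_t+\Delta_th_s\ge0$ for all $0\le s\le t$. Hence
$$|\Delta_t(h_t-h_{t'})|\le(\ell_t+\Delta_th_t)+(\ell_t+\Delta_th_{t'}).$$
Applying (10) to the sequences $(h_t)$ and $(h_{t'})$ gives
$$\mathbb E\sum_{t\le\eta}|\Delta_t(h_t-h_{t'})|\le2X+2gT_0+2G.\tag{12}$$

Next we show that
$$\mathbb E\sum_{t\le\eta}|\Delta_t(v_t^+-v_{t'}^+)|\le2X+2G.\tag{13}$$
If $g\ge J$, then $v_t^+=0$ and there is nothing to prove. If $g<J$, put $\bar h_s=h_s\vee h_*=v_s^++h_*\le G$. We claim that
$$\ell_t-g+\Delta_t\bar h_s\ge0\qquad(0\le s\le t).$$
When $h_s(x_t)>h_*(x_t)\ge0$, this follows from (8) and $h_{s-1}\le\bar h_s$. Otherwise it follows from (1), $g<J$ and $h_*\le\bar h_s$. The argument for (12), with $\ell_t-g$ in place of $\ell_t$ and $\bar h$ in place of $h$, now gives (13).

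**The bound for one call.** By (9), (12) and (13), Lemma 7 applies to:

- $v^+$, with $K=G$ and $Y=2X+4mG$;
- $v^-=h-v^+$, with $K=H$ and $Y=4X+2gT_0+6mG$. (If $H=0$, this part vanishes.)

Standard deviation is subadditive, so $Z_z(w;h)\le Z_z(w;v^+)+Z_z(w;v^-)$. Substituting in (11) and using $H\le G$ gives
$$X\lesssim L^4\big(\sqrt{HmgT_0}+\sqrt{mGX}+mG\big).$$
We solve this inequality for $X$. The steps after $\eta$ add at most $T2^{-4L}\le1$ in expectation. Thus
$$\mathbb E\sum_{t\text{ in the call}}(\ell_t-g)\lesssim L^4\sqrt{HmgT_0}+L^8mG.\tag{14}$$

**Summing over calls.** A call with $g\ge1$ cannot overflow, because $q_t\le G$. Each epoch therefore has at most $L$ calls. Epoch $j$ starts only if $2^j\le T$, so there are at most $L^2$ calls in all. The targets satisfy
$$g_{j,k}=2g_{j,k-1}-b_j+1/T.\tag{15}$$
For a call that is made, $g_{j,k-1}$ is either zero or a target that has overflowed. Hence every target used is at most $3$.

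Let $\mathcal G$ be the event that all estimates in all calls are accurate. Then $\mathbb P(\mathcal G^c)\le L^22^{-4L}\le1/T$. On $\mathcal G$, every target that overflows is below $J$. So on $\mathcal G$ we have $\varepsilon_j:=J-b_j\ge0$, and by (15) every target used in epoch $j$ satisfies
$$g\le J+\varepsilon_j+1/T\le2J+1/T.\tag{16}$$

Write $\ell_t-J=(\ell_t-g)+(g-J)$, where $g$ is the current target.

For the first part, apply (14) to each call whose target is at most $2J+1/T$. This condition is determined before the call starts. Other calls occur only on $\mathcal G^c$ and contribute at most $1$ in expectation. Since $\sum_{j:\,2^j\le T}2^{j/2}\lesssim\sqrt T$ and $\sqrt{Hm}\le mG$, the total is
$$\lesssim L^5\sqrt{HJmT}+L^{10}mG .$$

For the second part, work first on $\mathcal G$. Calls that overflow contribute at most zero. Let $j_*$ be the last epoch started. For $j<j_*$, (15) shows that the final call of epoch $j$ has target $2b_{j+1}-b_j+1/T$. It lasts $2^j$ steps, so it contributes exactly
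$$2^j\varepsilon_j-2^{j+1}\varepsilon_{j+1}+2^j/T .$$
By (16), the final call of epoch $j_*$ contributes at most $2^{j_*}\varepsilon_{j_*}$, plus $1/T$ for each of its steps. These terms telescope to at most $\varepsilon_0+1\le2$.

On $\mathcal G^c$ the second part is at most $3T$. Its expectation is therefore at most $5$, which completes the proof. ∎

### Proof of Corollary 4

Shift each value function so that its minimum is zero, and apply Theorem 3 conditionally on $\Theta_*$. The regret is also at most $T$.

For (a), use $\min\{T,L^{10}mH\}\le L^5\sqrt{HmT}$.

For (b), there are two cases. If $H_*\le G$, Theorem 3 applies and $mG\le m+\sqrt{mT}$. If $H_*>G$, the regret is at most $T<H_*^2m$. Averaging over the prior gives the claim. ∎
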